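\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ags}{\alpha_{\mathrm{AGS}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Parallel dynamics of $Q$-Ising neural networks on arbitrary graphs
with large comparable degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The zero-temperature parallel dynamics of Hebbian $Q$-Ising networks is
solved rigorously, for any fixed number of time steps, on every directed or
undirected graph in which each neuron has of order $C$ inputs and at most of
order $C$ outputs. Here $C\to\infty$ and $\alpha C$ random patterns are
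stored. Nothing is assumed about loops, expansion or homogeneity.
The solution is a site-dependent recursive scheme. It covers the extremely
diluted symmetric network of Boll\'e, Jongen and Shim, including the memory
terms omitted there, as well as the asymmetric, layered and fully connected
networks. For $Q=2$ the scheme is controlled at all times, the limit
$C\to\infty$ being taken first. If each neuron has at least $C$ inputs, an
overlap that starts at or above $m_c\approx0.967$ never falls below $m_c$, for
all loads up to a universal constant strictly larger than the
Amit--Gutfreund--Sompolinsky capacity $0.1379\ldots$
\end{abstract}

\section{Introduction}

The parallel dynamics of networks with Hebbian couplings has been worked out
one architecture at a time. Closed recursions are known for asymmetric
extreme dilution \cite{DGZ} and for layered networks \cite{DKM}, where a
neuron does not feel its own past. For symmetric extreme dilution, with mean
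connectivity $1\ll C\ll\log N$, Boll\'e, Jongen and Shim \cite{BJS} proposed a
recursive scheme for general $Q$. Their local field consists of a signal, a
Gaussian noise and a feedback from the preceding time step. It was later
recognized \cite{BBV} that schemes of this type are short-memory
approximations to those obtained, non-rigorously, from generating functionals
\cite{GDM,Co}. Partially connected networks with spatial structure were studied
in equilibrium by the replica method \cite{CG}.

Rigorous equations of this kind come from the theory of iterative algorithms
on random matrices. That theory covers matrices with independent entries,
dense \cite{Bo,BLM,Ya,Han,DGPZ} or sparse \cite{Ha,WZF}, and various invariant
and deterministic ensembles \cite{WZF,GJKP}. The Hebbian couplings on a
general graph, however, are correlated along every loop, and the loops may
differ from site to site. Moreover, the gain function is discontinuous.

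Less is known about long times. For the fully connected $Q=2$ network,
replica-symmetric theory predicts retrieval up to the load
$\ags=0.1379\ldots$ \cite{AGS}. Energy barriers or fixed points near the
patterns were established up to $0.056$ \cite{Ne} and later up to $0.113$
\cite{FST}. Stojnic \cite{St} obtained by random duality about $0.1295$ for the
barrier criterion of \cite{Ne}, and $\ags$ for a local-minimum criterion, each
with small higher-order corrections. These are statements about the energy
landscape. Retrieval theorems for other graphs \cite{KP,LV} require spectral
conditions and hold at much smaller loads.

The purpose of this paper is to treat all these architectures together.
Theorem~\ref{th:scheme} gives the exact dynamics for every $Q$ and any fixed
number of steps. It holds on any graph, symmetric or not, whose in-degrees are
of order $C\to\infty$ and whose out-degrees are at most of that order.
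Theorem~\ref{th:all} concerns $Q=2$, with the limit $C\to\infty$ taken before
$t\to\infty$. It shows that every such graph with in-degrees at least $C$
retains a pattern at all times, up to a load strictly above $\ags$. To our
knowledge this is new even for the fully connected network. For the model of
\cite{BJS} we obtain the corrected scheme in the whole range $1\ll C\ll N$. For
$Q=2$ and $\alpha<2/\pi$ we also show that its overlap never drops below the
smaller of the initial value and the fixed-point value of \cite{BJS}.

The proof of Theorem~\ref{th:scheme} uses polynomial approximation and tree
expansions, following \cite{BLM,WZF}. The leading diagrams do not change when
every neuron is replaced by $n$ copies of itself, and for $n\to\infty$ a known
theorem on Gaussian matrices \cite{Ya,GY} applies. The idea of replacing scalar
random variables by large random matrices is borrowed from \cite{BBH}.
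Theorem~\ref{th:all} rests on the positivity of the feedback and on the
Gaussian isoperimetric inequality.

Section~\ref{sec:mod} defines the model and Section~\ref{sec:sch} sets up the
scheme. In Section~\ref{sec:fix} the fixed-point equations are turned into
bounds valid at all times. Section~\ref{sec:arch} treats specific
architectures, and Section~\ref{sec:con} lists what remains open. The Appendix
contains the proof of Theorem~\ref{th:scheme}.

\section{The model}\label{sec:mod}

The neurons $i\in\Lambda=\{1,\dots,N\}$ take values in
${\cal S}=\{-1=s_1<\dots<s_Q=1\}$. The architecture is a deterministic matrix
$c_{ij}\in\{0,1\}$ with $c_{ii}=0$, where $c_{ij}=1$ means that $j$ is an input
of $i$. It need not be symmetric. There are $p+1$ patterns
$\xi^0,\dots,\xi^p$, whose entries are i.i.d.\ in ${\cal S}$ with mean zero and
variance $A>0$. We write $p=\alpha C$ and assume, for some constant $L$,
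\begin{equation}\label{eq:D}
 \frac CL\le d_i:=\sum_jc_{ij}\le LC,\qquad \sum_ic_{ij}\le LC,\qquad
 \frac1L\le\alpha\le L .
\end{equation}
The limit of interest is $C\to\infty$ at fixed $L$. The size $N$ may grow
arbitrarily fast with $C$.

With $P_{ij}=c_{ij}/C$, the couplings, the local fields and the dynamics are
\begin{equation}
 J_{ij}=\frac{P_{ij}}A\sum_{\mu=0}^p\xi_i^\mu\xi_j^\mu,\qquad
 h_i(t)=\sum_jJ_{ij}\sigma_j(t),\qquad \sigma_i(t+1)=g_b(h_i(t)).
\end{equation}
As in \cite{BJS}, $b>0$ and $g_b(x)=s_k$ for
$b(s_{k-1}+s_k)\le x<b(s_k+s_{k+1})$, with $s_0=-\infty$ and
$s_{Q+1}=\infty$. The pattern to be retrieved is $\xi=\xi^0$. The main overlap
and the activity are
\[
 m_\Lambda(t)=\frac1{NA}\sum_i\xi_i\sigma_i(t),\qquad
 a_\Lambda(t)=\frac1N\sum_i\sigma_i(t)^2 .
\]

\section{Recursive dynamical scheme}\label{sec:sch}

Let the pairs $(\xi_i,\sigma_i(0))$ be i.i.d.\ with a fixed law, independent of
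the other patterns, and let $\E\,\sigma_i(0)^2>0$. Putting
$x_i^\mu=\xi_i^\mu/\sqrt A$, we separate signal and noise:
\begin{equation}\label{eq:split}
 h_i(t)=\frac{\xi_i}A\sum_jP_{ij}\xi_j\sigma_j(t)+\sum_jW_{ij}\sigma_j(t),
 \qquad W_{ij}=P_{ij}\sum_{\mu=1}^px_i^\mu x_j^\mu .
\end{equation}

To each site we attach an effective neuron
\begin{equation}\label{eq:eff}
 \hat h_i(t)=\xi M_i(t)+\eta_i(t)+\sum_{s<t}K_i(t,s)\hat\sigma_i(s),\qquad
 \hat\sigma_i(t+1)=g_b(\hat h_i(t)).
\end{equation}
Here $(\xi,\hat\sigma_i(0))$ has the law of $(\xi_i,\sigma_i(0))$, and $\eta_i$
is an independent centred Gaussian process with covariance $V_i(t,s)$. The
deterministic parameters $M_i,K_i,V_i$ are specified below. The order
parameters of this neuron are
\begin{equation}\label{eq:op}
 m_i(t)=\frac1A\E[\xi\hat\sigma_i(t)],\qquad
 q_i(t,s)=\E[\hat\sigma_i(t)\hat\sigma_i(s)],
\end{equation}
and the response $G_i(t,s)$. The latter is the derivative of
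$\E\hat\sigma_i(t)$ with respect to a constant added to $\eta_i(s)$. It vanishes
for $s\ge t$, and differentiation of the Gaussian density gives
\begin{equation}\label{eq:G}
 \E[\hat\sigma_i(t)\eta_i(u)]=\sum_{s<t}G_i(t,s)V_i(s,u),\qquad u<t .
\end{equation}

The sites are coupled through the residual overlaps with the non-condensed
patterns, which are now local quantities. They are represented as follows. Let
$w_j$, $j\in\Lambda$, be independent centred Gaussian processes with
covariances $q_j$, and set
\begin{equation}\label{eq:r}
 r_i(t)=\sum_jP_{ij}\Big[\sqrt p\,w_j(t)+\sum_{s<t}G_j(t,s)r_j(s)\Big].
\end{equation}
In matrix notation for the time indices, the solution is
$r_i=\sqrt p\sum_jB_{ij}w_j$ with
\begin{equation}\label{eq:B}
 B_{ij}=\sum_{k\ge1}\ \sum_{j_1,\dots,j_{k-1}}
 P_{ij_1}P_{j_1j_2}\cdots P_{j_{k-1}j}\;G_{j_1}\cdots G_{j_{k-1}} .
\end{equation}
The term $k=1$ is $P_{ij}$ times the unit matrix. Up to time $t$ only the terms
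$k\le t+1$ contribute. The scheme is closed by
\begin{equation}\label{eq:close}
 M_i=\sum_jP_{ij}m_j,\qquad K_i=pB_{ii},\qquad
 V_i=\Cov r_i=p\sum_jB_{ij}\,q_j\,B_{ij}^T .
\end{equation}
Thus $K_i$ is a sum over directed paths from $i$ back to $i$, and $V_i$ is a sum
over pairs of paths from $i$ with a common endpoint. We call both kinds of
object \emph{loops}.

The parameters $(M,K,V)$ up to time $t-1$ determine $(m,q,G)$ up to time $t$,
and these determine $(M,K,V)$ up to time $t$. In A1 we check that every $V_i$
stays positive definite, so the recursion is well defined. It describes the
network exactly.

\begin{theorem}\label{th:scheme}
Fix $T$ and $L$, and take any sequence of networks satisfying \eqref{eq:D} with
$C\to\infty$. Let $\sigma_i=(\sigma_i(t))_{t\le T+1}$ and
$h_i=(h_i(t))_{t\le T}$, and define $\hat\sigma_i,\hat h_i$ likewise. For every
bounded Lipschitz function $\Psi$,
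\[
 \frac1N\sum_i\Big[\Psi(\xi_i,\sigma_i,h_i)-\E\Psi(\xi,\hat\sigma_i,\hat h_i)\Big]
 \longrightarrow0\qquad\text{in probability.}
\]
In particular, $m_\Lambda(t)-N^{-1}\sum_im_i(t)$ and
$a_\Lambda(t)-N^{-1}\sum_iq_i(t,t)$ tend to zero in probability.
\end{theorem}

The proof is given in the Appendix.

\section{Fixed-point equations as bounds}\label{sec:fix}

In this section $Q=2$, so that $A=1$ and $g_b=\sign$. We assume
$\E[\sigma_i(0)\,|\,\xi_i]=m_0\xi_i$. Let $\varphi$ and $\Phi$ be the standard
normal density and distribution function, and put
$\bar m(\theta)=2\Phi(\theta)-1$. If the overlap is written as $\bar m(\theta)$,
the replica-symmetric fixed-point equations at zero temperature read
\begin{align}
 \bar m(\theta)&=\theta\sqrt\alpha
 &&\text{(symmetric extreme dilution \cite{WS,BJS}),}\label{eq:fpd}\\
 \bar m(\theta)&=\theta\big(\sqrt\alpha+2\varphi(\theta)\big)
 &&\text{(full connectivity \cite{AGS}).}\label{eq:fpf}
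\end{align}
The first has a positive solution for $\alpha<2/\pi$. The second has one for
$\alpha\le\ags$, where
\[
 \sqrt{\ags}=\max_{\theta>0}\Big[\frac{\bar m(\theta)}\theta-2\varphi(\theta)\Big].
\]
Let $\theta_c\approx2.14$ be the maximizer and $m_c=\bar m(\theta_c)\approx0.967$.
We do not assume that the dynamics becomes stationary. Instead we show that
these equations provide barriers which it cannot cross.

The starting point is that the feedback is nonnegative. Suppose that
$K_j(u,s)\ge0$ for all $j$ and all $u<t$. Then each $\hat\sigma_j(u)$ with
$u\le t$ is a nondecreasing function of $\hat\sigma_j(0)$ and $\eta_j$. Hence
$G_j(u,s)\ge0$ for $u\le t$, and \eqref{eq:B} gives $K_i(t,s)\ge0$. By induction,
\begin{equation}\label{eq:pos}
 G_i(t,s)\ge0,\qquad K_i(t,s)\ge0\qquad\text{for all }i,t,s.
\end{equation}
Such a feedback cannot push the overlap below the level set by the worst
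signal-to-noise ratio met so far.

\begin{lemma}\label{le:iso}
Consider one process of the form \eqref{eq:eff} with $K\ge0$ and $V$ positive
definite, and let $\theta>0$. If $m_0\ge\bar m(\theta)$ and
$M(s)\ge\theta\sqrt{V(s,s)}$ for all $s<t$, then $m(t)\ge\bar m(\theta)$.
\end{lemma}

\begin{proof}
By symmetry we may condition on $\xi=1$. For $0\le s<t$ put
$Z_s=\eta(s)/\sqrt{V(s,s)}$ and $\theta_s=M(s)/\sqrt{V(s,s)}$. Represent
$\hat\sigma(0)$ as $\sign(Z_{-1}+\theta_{-1})$, with an independent standard
normal $Z_{-1}$ and $\theta_{-1}\in[\theta,\infty]$. Then
\[
 \hat\sigma(t)=f(Z_{-1}+\theta_{-1},\dots,Z_{t-1}+\theta_{t-1}),
\]
where $f$ is nondecreasing in each argument and is odd outside a finite union
of hyperplanes.

Write $Z_s=e_s\cdot y$, with unit vectors $e_s$ and a standard Gaussian vector
$y\in\mathbb R^{t+1}$. Since $f$ is odd, the set
$U=\{y:f((e_s\cdot y)_s)=1\}$ has measure $1/2$. If $y\in U$ and
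$|y'-y|<\theta$, then $e_s\cdot y'+\theta_s\ge e_s\cdot y$ for every $s$, so
$\hat\sigma(t)=1$ at $y'$. The Gaussian isoperimetric inequality \cite{Bor}
states that the $\theta$-neighbourhood of a set of measure $1/2$ has measure at
least $\Phi(\theta)$. Therefore $\Pr[\hat\sigma(t)=1]\ge\Phi(\theta)$.
\end{proof}

Next we bound the amplification of the noise by the loops. It turns out to be
controlled by the overlaps at the same time step.

\begin{lemma}\label{le:noise}
Let $\theta>0$ and $d_i\ge C$, and suppose that $m_j(t)\ge\bar m(\theta)$ for
all $j$. Then
\begin{equation}\label{eq:noise}
 \frac C{d_i}\sqrt{V_i(t,t)}\le\sqrt\alpha+2\varphi(\theta).
\end{equation}
If $\alpha\ge1/10$, the right-hand side can be lowered by a number
$\Delta(\theta)>0$ that depends only on $\theta$.
\end{lemma}

\begin{proof}
Let $\|\cdot\|$ be the $L^2$ norm, and let $\langle\cdot\rangle$ be the mean
over the $d_i$ inputs $j$ of $i$. By \eqref{eq:r}, the left-hand side of
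\eqref{eq:noise} equals $\|X+\langle Y_j\rangle\|$, where
\[
 X=\sqrt p\,\langle w_j(t)\rangle,\qquad Y_j=\sum_{s<t}G_j(t,s)r_j(s).
\]
The $w_j(t)$ are independent with unit variance, so
$\|X\|=\sqrt{p/d_i}\le\sqrt\alpha$.

If $Y_j\ne0$, let $Z_j=\|Y_j\|^{-1}\sum_sG_j(t,s)\eta_j(s)$. Since $\eta_j$ and
$r_j$ have the same covariance, $Z_j$ is standard normal. By \eqref{eq:G},
$\E[\hat\sigma_j(t)Z_j]=\|Y_j\|$. Using
$\E|Z_j+\xi\theta|=2\varphi(\theta)+\theta\bar m(\theta)$ and
$m_j(t)\ge\bar m(\theta)$, we find
\begin{equation}\label{eq:bary}
 0\le\E\big[\,|Z_j+\xi\theta|-\hat\sigma_j(t)(Z_j+\xi\theta)\big]
 \le2\varphi(\theta)-\|Y_j\| .
\end{equation}
The triangle inequality now gives \eqref{eq:noise}.

For the second assertion, suppose that
$\|X+\langle Y_j\rangle\|\ge\sqrt\alpha+2\varphi(\theta)-\Delta$. We derive a
contradiction for small $\Delta$. Below, $o(1)$ denotes a quantity that vanishes
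with $\Delta$ at a rate depending only on $\theta$.

Let $e$ be the unit vector along $X+\langle Y_j\rangle$. Then
$\E[eX]\ge\sqrt\alpha-\Delta$ and
$\langle\E[eY_j]\rangle\ge2\varphi(\theta)-\Delta$. By Markov's inequality, at
least half of the inputs satisfy $\E[eY_j]\ge2\varphi(\theta)-2\Delta$. Call
these inputs good. For good $j$,
\begin{equation}\label{eq:rigid}
 \Big\|\frac{Y_j}{\|Y_j\|}-\frac X{\|X\|}\Big\|=o(1),\qquad
 \|\hat\sigma_j(t)-\sign(Z_j+\xi\theta)\|=o(1).
\end{equation}
The first relation holds because both unit vectors are $o(1)$-close to $e$. The
second holds because the expectation in \eqref{eq:bary} is at most $2\Delta$
and $Z_j$ has a bounded density.

Let ${\cal H}_n$ be the linear span of all $w_j(s)$ with $j\in\Lambda$ and
$s\le n$. Let $D_n$ be the distance from $X/\|X\|$ to ${\cal H}_n$, so that
$D_{-1}=1$ and $D_t=0$. The $w_j$ are independent with covariances $q_j$.
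Therefore $D_{n+1}^2$ is the mean over the inputs $j$ of the squared distance
from $\hat\sigma_j(t)$ to the span of $\hat\sigma_j(0),\dots,\hat\sigma_j(n+1)$.
These variables are measurable with respect to the $\sigma$-field
${\cal F}_{j,n}$ generated by $\xi,\hat\sigma_j(0),\eta_j(0),\dots,\eta_j(n)$.
Hence
\begin{equation}\label{eq:Dn}
 D_{n+1}^2\ge\big\langle\E\Var(\hat\sigma_j(t)\,|\,{\cal F}_{j,n})\big\rangle .
\end{equation}
The conditional standard deviation of $Z_j$ given ${\cal F}_{j,n}$ is the
distance from $Y_j/\|Y_j\|$ to the span of $r_j(0),\dots,r_j(n)$. This span lies
in ${\cal H}_n$. For good $j$ the standard deviation is thus at least
$D_n-o(1)$, by \eqref{eq:rigid}.

If this standard deviation is at least $\delta$, where $0<\delta\le1/2$, then
\begin{equation}\label{eq:AT}
 \E\Var\big(\sign(Z_j+\xi\theta)\,|\,{\cal F}_{j,n}\big)\ge c\delta,
 \qquad c=c(\theta)>0 .
\end{equation}
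Indeed, further conditioning only lowers the left-hand side, so we may assume
that the standard deviation equals $\delta$. The conditional mean of $Z_j$ is
then normal with variance $1-\delta^2\ge3/4$. It lies within $\delta$ of
$-\xi\theta$ with probability at least a constant times $\delta$. On that event
the conditional variance of the sign is at least $4\Phi(1)\Phi(-1)$.

Fix $\delta=\min(1/2,c/16)$. For $\Delta$ small enough,
\eqref{eq:rigid}--\eqref{eq:AT} show that $D_n\ge2\delta$ implies
\[
 D_{n+1}^2\ge c\delta/2-o(1)\ge c\delta/4\ge4\delta^2 .
\]
Starting from $D_{-1}=1$ we get $D_t\ge2\delta$, which contradicts $D_t=0$.
\end{proof}

The last step is a form of the de Almeida--Thouless instability \cite{AT},
which enters the iteration of \cite{Bo} in a similar way.

We now combine the two lemmas. Assume $d_i\ge C$ for all $i$, and suppose that
$m_j(s)\ge\bar m(\theta)$ for all $j$ and all $s\le t$. Then
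$M_i(s)\ge(d_i/C)\bar m(\theta)$, and Lemma~\ref{le:noise} gives
\[
 \frac{M_i(s)}{\sqrt{V_i(s,s)}}\ge
 \frac{\bar m(\theta)}{\sqrt\alpha+2\varphi(\theta)-\Delta},\qquad s\le t .
\]
Here $\Delta=0$ is always allowed, and $\Delta=\Delta(\theta)$ is allowed for
$\alpha\ge1/10$. If the right-hand side is at least $\theta$, then
\eqref{eq:pos} and Lemma~\ref{le:iso} yield $m_i(t+1)\ge\bar m(\theta)$, and the
induction continues. For $\theta=\theta_c$ this condition holds with $\Delta=0$
when $\alpha\le\ags$, and with $\Delta=\Delta(\theta_c)$ when
\[
 \ags\le\alpha\le\alpha_1:=\big(\sqrt{\ags}+\Delta(\theta_c)\big)^2 .
\]
Together with Theorem~\ref{th:scheme}, this proves the following result.

\begin{theorem}\label{th:all}
Let $Q=2$ and $\E[\sigma_i(0)\,|\,\xi_i]=m_0\xi_i$. Assume \eqref{eq:D}, and let
every neuron have at least $C$ inputs. There is a universal constant
$\alpha_1>\ags$ with the following property. Suppose that either
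\begin{itemize}
\item[(i)] $\theta>0$ and
$\theta\big(\sqrt\alpha+2\varphi(\theta)\big)\le\bar m(\theta)\le m_0$, or
\item[(ii)] $\theta=\theta_c$, $m_0\ge m_c$ and $\alpha\le\alpha_1$.
\end{itemize}
Then $m_i(t)\ge\bar m(\theta)$ at all sites and all times. Consequently, for
every $T$ and every $\eps>0$,
\[
 \Pr\Big[\min_{t\le T}m_\Lambda(t)\ge\bar m(\theta)-\eps\Big]\longrightarrow1
 \qquad(C\to\infty).
\]
\end{theorem}

\section{Specific architectures}\label{sec:arch}

We return to general $Q$ and keep $\alpha$ fixed. The loops at $i$ made of paths
of lengths $k\ge1$ and $l\ge0$ have total weight $\alpha\lambda_i(k,l)$, where
\[
 \lambda_i(k,l)=C\big(P^k(P^T)^l\big)_{ii}.
\]
Call a sequence of graphs satisfying \eqref{eq:D} \emph{homogeneous} if there
are numbers $\lambda(k,l)$ such that, for all $k,l$,
\[
 \frac1N\sum_i\Big(|d_i/C-1|+|\lambda_i(k,l)-\lambda(k,l)|\Big)\longrightarrow0 .
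\]
In that case the $N$ processes in Theorem~\ref{th:scheme} can be replaced by a
single one, with
\begin{equation}\label{eq:hom}
 M=m,\quad K=\alpha\sum_{k\ge2}\lambda(k,0)\,G^{k-1},\quad
 V=\alpha\sum_{k,l\ge1}\lambda(k,l)\,G^{k-1}q\,(G^T)^{l-1}.
\end{equation}
To see this, suppose that $(m_j,q_j,G_j)\to(m,q,G)$ up to time $t$, in the mean
over $j$. By \eqref{eq:sum} below, the loops of given lengths that pass through
a given site have bounded total weight. Hence $(M_i,K_i,V_i)$ converges in the
mean to \eqref{eq:hom}, up to time $t$. The compactness and continuity shown in
A1 then carry the hypothesis to time $t+1$.

If $\lambda(1,1)=1$ is the only nonzero coefficient, \eqref{eq:hom} is the
recursion for asymmetric extreme dilution \cite{DGZ}. A long ring of layers with
$C$ neurons each has $\lambda(k,l)=\delta_{kl}$, which gives the layered
recursion \cite{DKM}. The complete graph has $\lambda(k,l)=1$ for $k+l\ge2$.
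This gives $K=\alpha G(1-G)^{-1}$ and $V=\alpha(1-G)^{-1}q(1-G^T)^{-1}$, as
predicted in \cite{Co,BBV}. On a ring where each neuron is joined to its
$C\ll N$ nearest neighbours, $\lambda(k,l)$ for $k+l\ge2$ is the density at zero
of a sum of $k+l$ independent uniform variables on $[-\frac12,\frac12]$. This
last network is sparse, but it has loops of every length.

Now take the graph of \cite{BJS}: the $c_{ij}=c_{ji}$, $i<j$, are independent
with mean $C/N$. We assume only $C\to\infty$ and $C/N\to0$. Here
$\lambda_i(2,0)=\lambda_i(1,1)=d_i/C$. The expected number of closed walks of
length $n\ge3$ from $i$ is $O(C^{n/2})$ for walks that trace a tree, and
$O(C^n/N)$ for the others. Thus $\E\lambda_i(k,l)=O(C^{-1/2}+C/N)$ for
$k+l\ge3$.

A few sites may violate \eqref{eq:D}. Delete all connections at sites of degree
above $2C$. Then give each site $i$ left with fewer than $C/2$ inputs the further
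inputs $i+1,\dots,i+\lceil C\rceil$, modulo $N$. The new graph has in-degrees in
$[C/2,4C]$ and out-degrees at most $4C$. By Chernoff's bound, the expected
fraction of sites whose inputs were changed is exponentially small in $C$. In a
fixed number of steps each such site influences only polynomially many others.
The change therefore affects the trajectories and the loops of only $o(N)$
sites, in probability. Conditioning on the graph, we obtain \eqref{eq:hom} with
$K=\alpha G$ and $V=\alpha q$.

For $Q=2$ and $\alpha<2/\pi$, let $m_*>0$ be the overlap solving
\eqref{eq:fpd}. Given $m_0>0$, choose $\theta$ with
$\bar m(\theta)=\min(m_0,m_*)$. Concavity of $\bar m$ gives
$\bar m(\theta)\ge\theta\sqrt\alpha$. Since $V(t,t)=\alpha$ and $K\ge0$,
Lemma~\ref{le:iso} applies inductively. We have shown the following.

\begin{corollary}
For the symmetrically diluted network with $1\ll C\ll N$ and any $Q$, the
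conclusion of Theorem~\ref{th:scheme} holds with the single process
\begin{equation}\label{eq:sed}
 \hat h(t)=\xi m(t)+\alpha\sum_{s<t}G(t,s)\hat\sigma(s)+\eta(t),\qquad
 \E[\eta(t)\eta(s)]=\alpha q(t,s).
\end{equation}
If $Q=2$, $\alpha<2/\pi$ and $\E[\sigma_i(0)\,|\,\xi_i]=m_0\xi_i$ with $m_0>0$,
then $m(t)\ge\min(m_0,m_*)$ for all $t$.
\end{corollary}

Equation \eqref{eq:sed} is the generating-functional prediction
\cite{Co,BBV}. The scheme of \cite{BJS} keeps only its term $s=t-1$.

Among undirected $C$-regular graphs one can say exactly when \eqref{eq:sed} is
valid. Suppose that
\begin{equation}\label{eq:four}
 C\tr P^4=o(N),
\end{equation}
which means that there are $o(NC^3)$ four-cycles. We have $\tr P^n\le\tr P^4$
for $n\ge4$, and $(\tr P^3)^2\le\tr P^2\,\tr P^4$. So $\lambda(k,l)=0$ for
$k+l\ge3$, and \eqref{eq:sed} holds. The hypercube is an example.

For $Q=2$ and $\E[\sigma_i(0)\,|\,\xi_i]=m_0\xi_i$, condition \eqref{eq:four} is
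also necessary. Put $\chi=G(1,0)>0$. On every undirected $C$-regular graph,
$M_i(1)=m(1)$, $K_i(1,0)=\alpha\chi$ and
\[
 V_i(1,1)=\alpha\big[1+2\chi\,m_0m(1)\,C(P^3)_{ii}+\chi^2\,C(P^4)_{ii}\big].
\]
All terms are nonnegative and bounded. By Theorem~\ref{th:scheme}, the empirical
law of $h_i(1)-\xi_im(1)-\alpha\chi\sigma_i(0)$ can therefore converge to
${\cal N}(0,\alpha)$ only if \eqref{eq:four} holds.

\section{Concluding remarks}\label{sec:con}

A single recursive scheme gives the exact parallel dynamics of $Q$-Ising
networks on all graphs obeying \eqref{eq:D}. The architecture enters through
local averages of the overlap and through its loops. For $Q=2$ the
fixed-point equation of the fully connected network yields a lower bound on
the overlap that is valid on each such graph with in-degrees at least $C$. The
range of loads covered extends strictly beyond $\ags$.

The limit $C\to\infty$ is always taken first, so nothing is claimed about
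infinite times in a finite network. We have not proved that the overlap
converges as $t\to\infty$. The gain $\alpha_1-\ags$ has not been evaluated, and
the true dynamical capacity remains unknown. An analogue of
Theorem~\ref{th:all} for $Q\ge3$ is also left open.

\section*{Appendix: Proof of Theorem \ref{th:scheme}}

Constants may depend on ${\cal S}$, $b$, $L$, $T$ and the fixed laws, but never
on the graph or the site.

\subsection*{A1: Uniform bounds on the scheme}

Let $H$ be a connected multigraph with $v$ vertices and $e$ directed edges. Sum
over all maps $\iota$ from its vertices to $\Lambda$ for which the image of one
vertex is prescribed. Then
\begin{equation}\label{eq:sum}
 \sum_\iota\prod_{(a,a')\in H}P_{\iota(a)\iota(a')}\le L^{v-1}C^{-(e-v+1)} .
\end{equation}
Indeed, bound each edge outside a spanning tree by $1/C$, and sum out the leaves
of the tree one at a time, using that the row and column sums of $P$ are at most
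$L$. In particular $\lambda_i(k,l)\le L^{k+l-1}$. On bounded sets, the map
$(m,q,G)\mapsto(M,K,V)$ of \eqref{eq:close} is therefore bounded and Lipschitz
in the maximum norm over sites.

Represent $(\xi,\hat\sigma_i(0))$ as a step function of one standard normal
variable $\gamma$. Then \eqref{eq:eff} expresses $\hat\sigma_i(t)$ as
\[
 \hat\sigma_i(t)=S_t\big(\gamma,\eta_i(0),\dots,\eta_i(t-1);M_i,K_i\big).
\]
Call a function $\Gamma(\gamma,z;M,K)$ \emph{regular} if it is bounded and, for
each $(M,K)$, it is jointly continuous in all its arguments at almost every
$(\gamma,z)$. The function $S_t$ is regular. It is locally constant unless
$\gamma$ or some $z(s)$ takes one of finitely many values.

We claim that, up to any fixed time $t$, all $(M_i,K_i,V_i)$ lie in one compact
set on which $V$ is positive definite. Assume this up to time $t-1$; for $t=0$
there is nothing to assume. By regularity and \eqref{eq:G}, the quantities
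$(m_i,q_i,G_i)$ up to time $t$ are continuous functions on that compact set. So
they are bounded, and hence so are $(M_i,K_i,V_i)$ up to time $t$.

For $s<t$, given $\gamma$ and $\eta_i(0),\dots,\eta_i(s-1)$, the variable
$\hat\sigma_i(s+1)$ takes both values $\pm1$ with positive probability. It is
therefore not a linear combination of its predecessors. Thus $q_i$ is positive
definite up to time $t$, and by compactness its eigenvalues exceed some
$\kappa_0>0$. In \eqref{eq:r}, the $w_j(t)$ enter only through
$\sqrt p\sum_jP_{ij}w_j(t)$. The variance of $r_i(t)$ given all $w_j(s)$ with
$s<t$ is consequently at least $\kappa_0\,p\,d_i/C^2\ge\kappa_0/L^2$. This bounds
$\det V_i$ from below and proves the claim.

\subsection*{A2: Stability of the noise term}

For $y\in\mathbb R^N$ write $\|y\|_k=(N^{-1}\sum_i|y_i|^k)^{1/k}$. The operator
norm of $W$ need not be bounded. We show instead that there is a constant
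$\kappa$ such that, with probability tending to one,
\begin{equation}\label{eq:stab}
 \|Wy\|_1\le12\kappa\|y\|_6\qquad\text{for all }y\in\mathbb R^N .
\end{equation}
We use the Hanson--Wright inequality \cite{RV}. For a vector $x$ with
independent, centred, uniformly bounded entries and a matrix $R$ with zero
diagonal, it states that
\[
 \Pr\big[|x^TRx|>u\big]\le
 2\exp\big(-c\min\{u^2/\|R\|_F^2,\;u/\|R\|_{\rm op}\}\big).
\]

Let $U\subset\Lambda$ have $\delta N\ge1$ elements, and put
$U'=\{i:\sum_{j\in U}P_{ij}>\sqrt\delta\}$. Then $|U'|\le L\sqrt\delta N$. For
$\tau\in\{0,\pm1\}^N$, the number $\tau^TW1_U$ is a quadratic form in the
$x_i^\mu$. Its matrix $R$ consists of $p$ diagonal blocks with entries
$\tau_iP_{ij}1_{j\in U}$, so $\|R\|_F^2\le L^2\delta N$. Take
$u=\kappa\delta^{1/4}N$ with $\kappa\ge1$, and consider two cases.
\begin{itemize}
\item $\tau$ has support $U'$. Then $\|R\|_{\rm op}\le L$, and the probability
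is at most $2\exp(-c'\kappa\delta^{1/4}N)$. The number of pairs $(U,\tau)$ is at
most $(\mathrm e/\delta)^{\delta N}2^{L\sqrt\delta N}\le\exp(c''\delta^{1/4}N)$.
\item $\tau$ has support $\Lambda\setminus U'$. By Schur's test
$\|R\|_{\rm op}\le\sqrt L\,\delta^{1/4}$, and the probability is at most
$2\exp(-c'\kappa N)$. There are at most $4^N$ pairs.
\end{itemize}
Since $\delta^{1/4}N\ge N^{3/4}$, a union bound over all sizes of $U$ succeeds
for large $\kappa$. With probability tending to one, we then have
$\|W1_U\|_1\le2\kappa(|U|/N)^{1/4}$ for all $U$. Finally, write
$y=\int_0^\infty(1_{y>u}-1_{y<-u})\,du$. Markov's inequality gives
\[
 \|Wy\|_1\le4\kappa\int_0^\infty\min\big\{1,(\|y\|_6/u)^{3/2}\big\}\,du
 =12\kappa\|y\|_6 .
\]

\subsection*{A3: Polynomial dynamics}

Let $f_{i,t}(\gamma,z(0),\dots,z(t-1))$, $t\le T$, be polynomials taken from a
fixed finite set. Run the scheme of Section~\ref{sec:sch} with
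$f_{i,t}(\gamma,\tilde\eta_i)$ in place of $\hat\sigma_i(t)$, where
$\tilde\eta_i$ denotes the new noise. This defines $\tilde q_i$,
$\tilde G_i(t,s)=\E\,\partial f_{i,t}/\partial z(s)$, $\tilde B_{ij}$,
$\tilde K_i$ and $\tilde V_i=\Cov\tilde\eta_i$. By \eqref{eq:sum} and induction,
$\tilde K_i$ and $\tilde V_i$ are bounded.

In the network we may assume that $(\xi_i,\sigma_i(0))$ is the step function of
A1 applied to $\gamma_i$, where the $\gamma_i$ are i.i.d.\ standard normal and
independent of $W$. Define
\begin{equation}\label{eq:amp}
 u_i(t)=f_{i,t}(\gamma_i,z_i),\qquad
 z_i(t)=\sum_jW_{ij}u_j(t)-\sum_{s<t}\tilde K_i(t,s)u_i(s).
\end{equation}

\begin{lemma}\label{le:poly}
Let $F_i$ be polynomials from a fixed finite set. Uniformly in $i$,
\begin{gather}
 \E F_i(\gamma_i,z_i)=\E F_i(\gamma,\tilde\eta_i)+O(1/C),\label{eq:mom}\\
 \sum_j\big|\Cov\big(F_i(\gamma_i,z_i),F_j(\gamma_j,z_j)\big)\big|=O(1).
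 \label{eq:cov}
\end{gather}
The constants may depend on the two finite sets of polynomials.
\end{lemma}

\begin{proof}
\emph{Step 1: expansion.}
Iterating \eqref{eq:amp} writes $F_i(\gamma_i,z_i)$ as a sum of boundedly many
terms
\begin{equation}\label{eq:tree}
 \sum_\iota\prod_{(a,a')}W_{\iota(a)\iota(a')}
 \prod_a\beta_a(\iota(a))\,\gamma_{\iota(a)}^{n_a}.
\end{equation}
The products run over the edges and the vertices of a rooted tree of bounded
size. The map $\iota$ sends the vertices to $\Lambda$ and the root to $i$. The
deterministic coefficients $\beta_a$ and the exponents $n_a$ are bounded.

Inserting \eqref{eq:split} assigns a pattern index to each edge. Identify the
vertices that have the same image under $\iota$. This gives a connected
multigraph $H$ with $v$ vertices and $e$ edges. Since $P_{jj}=0$, no edge joins a
vertex to itself. Group the edges into $\nu$ classes according to their pattern
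index.

The expectation vanishes if some $x_j^\mu$ occurs exactly once. So each class
has degree at least two at each of its vertices, and hence contains a cycle.
The classes are edge-disjoint, so their cycle spaces are independent subspaces
of the cycle space of $H$, which has dimension $e-v+1$. Therefore
$\nu\le e-v+1$. Equality forces each class to be a single cycle. In that case
each $x_j^\mu$ that occurs does so exactly twice, and the pattern average
equals one. Call such a configuration of identifications and classes
\emph{maximal}.

By \eqref{eq:sum}, a configuration contributes $O(p^\nu C^{-(e-v+1)})$. This is
$O(1)$ in all cases and $O(1/C)$ unless the configuration is maximal. In a
maximal configuration we may drop the conditions that different classes carry
different indices and that different vertices of $H$ have different images. By
\eqref{eq:sum} again, this costs $O(1/C)$. The expectation of \eqref{eq:tree} is
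thus
\begin{equation}\label{eq:lead}
 \sum_{\rm maximal}p^{\,e-v+1}\sum_\iota\prod_{(a,a')\in H}P_{\iota(a)\iota(a')}
 \prod_{a\in H}\bar\beta_a(\iota(a))+O(1/C).
\end{equation}
Here $\iota$ is unrestricted apart from the root, and $\bar\beta_a$ is the
expectation of the product of the vertex factors merged into $a$. Only the
mean, the variance and the finiteness of the moments of $x_j^\mu$ were used.

For \eqref{eq:cov}, expand both factors. Two terms with disjoint sets of sites
are independent. Otherwise their union is a connected multigraph with one
vertex fixed at $i$, and their covariance vanishes if some pattern variable
occurs exactly once in the union. The same count gives $O(1)$, including the sum
over $j$.

\emph{Step 2: replication.}
Build a new network by replacing each site $j$ with $n$ sites. Each copy uses
the polynomials and the coefficients $\tilde K_j$ of $j$, and has its own
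independent $\gamma$. Between a copy of $i$ and a copy of $j$ put the weight
$P_{ij}/n$. Use $np$ patterns with standard normal entries. Step~1 applies to
this network with $C$ replaced by $nC$.

In \eqref{eq:lead}, the three changes produce the factors $n^{v-1}$, $n^{-e}$ and
$n^{e-v+1}$, whose product is one. Hence $\E F_i(\gamma_i,z_i)$ differs from the
corresponding expectation at a copy of $i$ by $O(1/C)$, uniformly in $n$. We may
therefore keep the original graph fixed and let $n\to\infty$.

\emph{Step 3: the limit $n\to\infty$.}
We use the polynomial case of the master theorem for tensor programs
(\cite[Theorem 2.10]{Ya}; see also \cite{GY}). It reads as follows.

\begin{quote}
Take finitely many independent $n\times n$ matrices $X$ with i.i.d.\
${\cal N}(0,1/n)$ entries, and finitely many independent standard Gaussian
vectors. Form finitely many further vectors, each by applying a polynomial
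coordinatewise to earlier ones, or by multiplying an earlier one by some $X$ or
$X^T$. As $n\to\infty$, the coordinate average of any polynomial in these
vectors $y$ converges almost surely to the expectation of the same polynomial in
scalar variables $[y]$. The initial vectors give independent standard normal
variables, polynomial operations carry over, and
\[
 [Xy]=\zeta(Xy)+\sum_{y'}[y']\;\E\frac{\partial[y]}{\partial\zeta(X^Ty')} .
\]
The sum runs over the products $X^Ty'$ formed earlier. The $\zeta$ are centred
and jointly Gaussian, with $\E\,\zeta(Xy)\zeta(Xy')=\E\,[y][y']$. The same rules
hold with $X$ and $X^T$ exchanged. The families $\zeta$ belonging to different
matrices, with $X^T$ counted as different from $X$, are independent of each
other and of the initial variables.
\end{quote}

In the replicated network the block $(i,j)$ of $W$ is
$P_{ij}\sum_{\mu=1}^pX_i^\mu(X_j^\mu)^T$, with independent matrices $X_j^\mu$ of
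this type. So \eqref{eq:amp} becomes the following recursion in $\mathbb R^n$:
\[
 R_i^\mu(t)=\sum_jP_{ij}(X_j^\mu)^Tu_j(t),\qquad
 z_i(t)=\sum_\mu X_i^\mu R_i^\mu(t)-\sum_{s<t}\tilde K_i(t,s)u_i(s).
\]
Put $w_j^\mu(t)=\zeta\big((X_j^\mu)^Tu_j(t)\big)$. We show by induction on $t$
that $[z_i(t)]=\sum_\mu\zeta\big(X_i^\mu R_i^\mu(t)\big)$, and that $[z_i]$ has
covariance $\tilde V_i$.

If this holds before time $t$, then $w_j^\mu$ has covariance $\tilde q_j$ up to
time $t$, and
\[
 \big[(X_j^\mu)^Tu_j(t)\big]=w_j^\mu(t)+\sum_{s<t}\tilde G_j(t,s)\,[R_j^\mu(s)].
\]
Comparison with \eqref{eq:r} gives $[R_i^\mu]=\sum_j\tilde B_{ij}w_j^\mu$. It
follows that
\[
 \big[X_i^\mu R_i^\mu(t)\big]=\zeta\big(X_i^\mu R_i^\mu(t)\big)
 +\sum_{s<t}\tilde B_{ii}(t,s)\,[u_i(s)].
\]
After summation over $\mu$, the last term cancels the one containing
$\tilde K_i=p\tilde B_{ii}$. What remains is Gaussian, independent of
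$[\gamma_i]$, and has covariance
$p\sum_j\tilde B_{ij}\tilde q_j\tilde B_{ij}^T=\tilde V_i$. This completes the
induction.

The average of $F_i$ over the copies of $i$ therefore converges almost surely to
$\E F_i(\gamma,\tilde\eta_i)$. Its second moment is bounded, by Step~1 applied
to $F_i^2$, so its expectation converges too. The copies are exchangeable, and
\eqref{eq:mom} follows from Step~2.
\end{proof}

\subsection*{A4: Choice of the polynomials}

For a regular function $\Gamma$ write $\Gamma_i=\Gamma(\,\cdot\,;M_i,K_i)$, and
define $S_{i,t}$ in the same way. By A1 there is an isotropic Gaussian measure
$\rho$ on $\mathbb R^{T+2}$ with the following property. Whenever $\eta$ is
centred Gaussian, independent of $\gamma$, and has covariance close enough to
one of the $V_i$, the law of $(\gamma,\eta)$ has a uniformly bounded density with
respect to $\rho$.

By dominated convergence, the map $(M,K)\mapsto\Gamma(\,\cdot\,;M,K)$ is
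continuous into $L^6(\rho)$. So the $\Gamma_i$ lie in a fixed compact subset of
that space. Polynomials are dense there. Hence, for each $\eps>0$, every
$\Gamma_i$ is within $\eps$ of a polynomial $F_i$ in the same variables, taken
from a finite set that does not depend on the graph.

Choose $f_{i,t}$ in this way for $S_{i,t}$. Then, uniformly in the site and the
graph,
\begin{equation}\label{eq:par}
 (\tilde q_i,\tilde G_i,\tilde K_i,\tilde V_i)-(q_i,G_i,K_i,V_i)\longrightarrow0
 \qquad(\eps\to0).
\end{equation}
This follows by induction on time. If $\tilde V_i-V_i\to0$ up to time $t-1$, the
two Gaussian laws become close in total variation, and the density bound applies
to both. By \eqref{eq:op} and \eqref{eq:G}, we get the claim for $\tilde q_i$ and
$\tilde G_i$ up to time $t$. The Lipschitz property in A1 then gives it for
$\tilde K_i$ and $\tilde V_i$ up to time $t$.

Fix a small $\eps$, a regular $\Gamma$ and approximating polynomials $F_i$. We
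claim that
\begin{equation}\label{eq:L6}
 \limsup_{C\to\infty}\,\max_i\,\E\big|(\Gamma_i-F_i)(\gamma_i,z_i)\big|^6
 \le\kappa_1\eps^6,
\end{equation}
with $\kappa_1$ independent of $\eps$. Take any sequence of sites. Pass to a
subsequence along which $F_i$ is constant and $(M_i,K_i,\tilde V_i)$ converges.
By \eqref{eq:mom}, $(\gamma_i,z_i)$ converges in all moments, and hence in law,
to a nondegenerate Gaussian vector. Regularity and uniform integrability allow
us to pass to the limit in the expectation. The density bound then gives
\eqref{eq:L6}.

From now on, all limits mean $C\to\infty$ followed by $\eps\to0$. Let
$\omega_j$ be weights with $0\le\omega_j\le L/C$ and $\sum_j\omega_j\le L$. By
\eqref{eq:cov}, the variance of $\sum_j\omega_jF_j(\gamma_j,z_j)$ is $O(1/C)$ at
fixed $\eps$. Combining this with \eqref{eq:mom}, \eqref{eq:par} and
\eqref{eq:L6}, we obtain, uniformly in the weights,
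\begin{equation}\label{eq:lln}
 \E\Big|\sum_j\omega_j\big[\Gamma_j(\gamma_j,z_j)-\E\Gamma_j(\gamma,\eta_j)\big]\Big|
 \longrightarrow0 .
\end{equation}

\subsection*{A5: Return to the step function}

Write $y\simeq y'$ if $\|y-y'\|_1\to0$ in probability. Put
\[
 \sigma_i^\circ(t)=S_{i,t}(\gamma_i,z_i),\qquad
 h_i^\circ(t)=\xi_iM_i(t)+z_i(t)+\sum_{s<t}K_i(t,s)\sigma_i^\circ(s).
\]
By the definition of $S_t$, we have $\sigma^\circ(0)=\sigma(0)$ and
$\sigma_i^\circ(t+1)=g_b(h_i^\circ(t))$.

Suppose that $\sigma(s)\simeq\sigma^\circ(s)$ for all $s\le t$, where $t\le T$.
These vectors are bounded, so \eqref{eq:L6} gives $\|\sigma(s)-u(s)\|_6\to0$ in
probability. By \eqref{eq:stab}, \eqref{eq:amp} and \eqref{eq:par},
\[
 W\sigma(t)\simeq Wu(t)\simeq
 \Big(z_i(t)+\sum_{s<t}K_i(t,s)\sigma_i^\circ(s)\Big)_{i\in\Lambda}.
\]
In the signal term of \eqref{eq:split} we may replace $\sigma(t)$ by
$\sigma^\circ(t)$, because the column sums of $P$ are bounded. Then
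\eqref{eq:lln}, with $\omega_j=P_{ij}$ and $\Gamma=\xi S_t/A$, replaces that term
by $\xi_iM_i(t)$. Hence $h(t)\simeq h^\circ(t)$.

The difference $h_i^\circ(t)-z_i(t)$ takes at most $Q^{t+1}$ deterministic
values. Moreover, uniformly in $i$, the variable $z_i(t)$ is asymptotically
normal with variance bounded below. So the expected fraction of sites at which
$h_i^\circ(t)$ lies within $\delta$ of a jump of $g_b$ is $O(\delta)+o(1)$. At
every other site, $\sigma_i(t+1)\ne\sigma_i^\circ(t+1)$ requires
$|h_i(t)-h_i^\circ(t)|\ge\delta$. Letting $\delta\to0$ last, we get
$\sigma(t+1)\simeq\sigma^\circ(t+1)$.

By induction, $(\sigma_i,h_i)$ may be replaced by $(\sigma_i^\circ,h_i^\circ)$ in
the statement of Theorem~\ref{th:scheme}. Finally,
$\Psi(\xi_i,\sigma_i^\circ,h_i^\circ)=\Gamma_i(\gamma_i,z_i)$ for a regular
function $\Gamma$ that satisfies
$\E\Gamma_i(\gamma,\eta_i)=\E\Psi(\xi,\hat\sigma_i,\hat h_i)$. The theorem follows
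from \eqref{eq:lln} with $\omega_j=1/N$. \qed

\end{document}
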